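# MARGIN BOUNDS IMPLY ENTROPY BOUNDS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – Let $P_n$ be the empirical measure of an i.i.d. sample from $P$, and let $\mathcal F$ be a uniformly bounded class of functions. If the $L_2(P_n)$-entropy of $\mathcal F$ is $O(u^{-\alpha})$, $\alpha<2$, then the true and the empirical $\gamma$-margins, $\gamma=\frac{2\alpha}{2+\alpha}$, are known to be comparable uniformly in $\mathcal F$. We prove a converse for every fixed $P$ and every convex symmetric class containing a function bounded below by a positive constant. The margins are comparable if and only if an entropy condition of weak type holds. This condition forces the $L_2$-entropy to be $O(u^{-\alpha}\log^{1+\alpha/2}(1/u))$, and the power of the logarithm is exact. For $\gamma<1$, the population version of the condition is necessary and sufficient for *any* learning rule to attain the corresponding rate. Thus the exponent $\frac{2\alpha}{2+\alpha}$, previously shown to be sharp by an example, is sharp for each such class and each distribution.

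## 1. Introduction

Let $X_1,X_2,\dots$ be independent observations with law $P$ in a measurable space $(S,\mathcal A)$, and write $P_n$ for the empirical measure of the first $n$ of them. For a measurable function $f$ and $\gamma\in(0,2)$, put
$$F_f(\delta):=P\{f\le\delta\},\qquad F_{n,f}(\delta):=P_n\{f\le\delta\},\qquad \varepsilon_{n,\gamma}(\delta):=\frac1{n^{1-\gamma/2}\delta^\gamma}.$$
The *$\gamma$-margin* and the *empirical $\gamma$-margin* of $f$ are
$$\delta_n(\gamma;f):=\sup\{\delta>0: F_f(\delta)\le\varepsilon_{n,\gamma}(\delta)\},\qquad \hat\delta_n(\gamma;f):=\sup\{\delta>0: F_{n,f}(\delta)\le\varepsilon_{n,\gamma}(\delta)\}.$$
We measure their discrepancy on a class $\mathcal F$ by
$$R_n(\gamma):=\sup_{f\in\mathcal F}\left(\frac{\hat\delta_n(\gamma;f)}{\delta_n(\gamma;f)}\vee\frac{\delta_n(\gamma;f)}{\hat\delta_n(\gamma;f)}\right).$$
In classification, $f$ is the margin of a classifier and $F_f(0)$ is its generalization error. A bound on $R_n(\gamma)$ gives a bound on this error, because
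$$F_f(0)\le R_n(\gamma)^\gamma\,\varepsilon_{n,\gamma}\big(\hat\delta_n(\gamma;f)\big).\tag{1.1}$$

Let $H(Q;u)$ be the logarithm of the least number of $L_2(Q)$-balls of radius $u$ that cover $\mathcal F$. Suppose that, for some $\alpha\in(0,2)$,
$$H(P_n;u)\le D_n^2u^{-\alpha},\quad u>0,\qquad \sup_n\mathbb ED_n<\infty.\tag{1.2}$$
Koltchinskii and Panchenko [10] proved that $R_n(\gamma)$ then stays bounded for $\gamma\ge\frac{2\alpha}{2+\alpha}$. Koltchinskii [9] proved that $R_n(\gamma)\to1$ when the inequality is strict, and constructed a class for which the exponent cannot be lowered. Giné and Koltchinskii [5] simplified some of the proofs.

One extremal class says little about the class at hand. In the experiments discussed in [9, 11], the bounds held for unexpectedly small $\gamma$, and this was taken as a sign that the classifiers lie in a class of smaller entropy. That inference runs the theorem backwards, and it suggests the question studied here. *For a given class and a given distribution, does a $\gamma$-margin bound force an entropy bound?*

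For general classes it does not (see Section 4). Nor can one argue through the rate of convergence of $\sup_f|P_nf-Pf|$, which is $n^{-1/2}$ for all $\alpha<2$. We show that the answer is nevertheless positive for convex symmetric classes that separate the data with some margin. This is the usual setting of boosting and of support vector machines. We obtain necessary and sufficient conditions, with no logarithmic gap, for the boundedness of $R_n(\gamma)$, for its convergence to 1, and for the existence of any learning rule with the rate $\varepsilon_{n,\gamma}$.

The reason is that the equation $\varepsilon=\varepsilon_{n,\gamma}(\delta)$ can be rewritten as
$$n\varepsilon=(\delta\sqrt\varepsilon)^{-\alpha}.$$
The left side counts the observations in a set of measure $\varepsilon$. A function of height $\delta$ on such a set has $L_2$-norm $\delta\sqrt\varepsilon$. So the $\gamma$-margins test the entropy on sets of all sizes at once.

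Earlier converse results are of three kinds. First, there are qualitative ones: the entropy criterion of Vapnik and Chervonenkis [18] for the uniform law of large numbers, and the equivalence of this law with convergence of margin distributions in Lévy distance [10]. Second, there are sharp bounds whose optimality is shown on specially chosen classes or distributions; see Grønlund et al. [6], Høgsgaard [7] and Alon et al. [1]. Third, and closest to our work, there are results for a fixed distribution. Benedek and Itai [3] characterized the learnability of classes of sets by the finiteness of their entropy. Sabato, Srebro and Tishby [15] determined the sample complexity of large margin linear classification for a family of sub-Gaussian distributions. The results below assume nothing about the form of $P$.

## 2. Main results

Throughout, $\mathcal F$ consists of measurable functions with values in $[-1,1]$. For measurability, we assume that each of them is a pointwise limit of a sequence from a fixed countable subclass $\mathcal F_0$. The exponents $\gamma\in(0,2)$ and $\alpha\in(0,\infty)$ are always related by $\gamma=\frac{2\alpha}{2+\alpha}$. We use two assumptions:

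**(C)** $\mathcal F$ is convex and symmetric.

**(M)** There are $f_0\in\mathcal F$ and $a>0$ such that $f_0\ge a$ $P$-a.s.

For a probability measure $Q$ and $\varepsilon>0$, let
$$q_{Q,\varepsilon}(g):=\inf\{t\ge0: Q\{|g|>t\}\le\varepsilon\}.$$
For a functional $N$, let $e_k(N)$ be the infimum of those $d$ for which $\mathcal F$ can be split into at most $2^k$ cells, with $N(f-f')\le d$ whenever $f,f'$ share a cell. Let $\hat e(n,k)$ be the smallest median of $e_k(q_{P_n,k/n})$. The *weak entropy numbers* of $\mathcal F$ are
$$w_k:=\sup_{\varepsilon>0}\sqrt\varepsilon\,e_k(q_{P,\varepsilon}),\qquad \hat w_k:=\sup_{n\ge k}\sqrt{k/n}\;\hat e(n,k).$$
Chebyshev's inequality gives $\sqrt\varepsilon\,q_{Q,\varepsilon}(g)\le\|g\|_{L_2(Q)}$. Hence (1.2) implies $\hat w_k=O(k^{-1/\alpha})$.

THEOREM 1. – *Assume* (C) *and* (M).

(i) *The following are equivalent: $R_n(\gamma)$ is bounded in probability; $\limsup_nR_n(\gamma)<\infty$ a.s.; $\hat w_k=O(k^{-1/\alpha})$.*

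(ii) *If $f_0$ is constant, the following are equivalent: $R_n(\gamma)\to1$ in probability; $R_n(\gamma)\to1$ a.s.; $\hat w_k=o(k^{-1/\alpha})$.*

*In both parts, the condition on $\hat w_k$ is sufficient without* (C) *and* (M).

The entropy under $P$ is already controlled by the weakest form of the generalization bound, the one for classifiers with no margin errors.

THEOREM 2. – *Assume* (C) *and* (M). *Suppose that there are $A,p>0$ such that, for all large $n$, on an event of probability at least $p$,*
$$\forall f\in\mathcal F\ \ \forall\delta>0:\qquad F_{n,f}(\delta)=0\ \Longrightarrow\ F_f(0)\le A\,\varepsilon_{n,\gamma}(\delta).\tag{2.1}$$
*Then $w_k=O(k^{-1/\alpha})$.*

These two theorems concern bounds that are uniform in $\mathcal F$. A particular algorithm might conceivably do better. To examine this, regard $S$ as the space of instances, labelled by an unknown measurable function $y:S\to\{-1,1\}$. A *learning rule* turns the examples $(X_i,y(X_i))$, $i\le n$, into a classifier $\hat y_n:S\to\{-1,1\}$. It may use $P$ and $\mathcal F$, and its output need not come from $\mathcal F$.

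THEOREM 3. – *Assume* (C) *and* (M), *and let $\gamma<1$. Then $w_k=O(k^{-1/\alpha})$ if and only if there are a constant $A$ and learning rules such that, for all large $n$ and every $y$, with probability at least $1/2$,*
$$P\{\hat y_n\ne y\}\le A\inf_{f\in\mathcal F,\ \delta>0}\big[P\{yf\le\delta\}\vee\varepsilon_{n,\gamma}(\delta)\big].\tag{2.2}$$
*The condition on $w_k$ is sufficient for every $\gamma\in(0,2)$.*

The infimum in (2.2) equals $\inf_f\varepsilon_{n,\gamma}(\delta_n(\gamma;yf))$. Thus (2.2) is the guarantee that one obtains under (1.2) by maximizing the empirical $\gamma$-margin.

We now return to the $L_2$-entropy.

COROLLARY 1. – *If $w_k=O(k^{-1/\alpha})$, then*
$$H(P;u)\le Cu^{-\alpha}\log^{1+\alpha/2}(e/u),\qquad 0<u<1.\tag{2.3}$$
*Under* (C), (M) *and the equivalent conditions of Theorem* 1(i), (2.3) *holds for $P$, and also, with a nonrandom $C$, a.s. for $P_n$ with all large $n$.*

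The logarithmic factor cannot be improved (Proposition 1). Let $\alpha_*\in[0,\infty]$ be the infimum of those $\alpha$ for which $\sup_{0<u<1}u^\alpha H(P_n;u)$ is bounded in probability. Put $\gamma_*:=\frac{2\alpha_*}{2+\alpha_*}\in[0,2]$.

COROLLARY 2. – *Assume* (C) *and* (M). *If $\gamma>\gamma_*$, then $R_n(\gamma)\to1$ a.s. If $\gamma<\gamma_*$, then $\limsup_nR_n(\gamma)=\infty$ a.s.*

When the labels are noisy, (M) fails, and the margins no longer see small sets. The critical exponent is then determined by the entropy in measure. Let $\alpha_0$ be the infimum of those $\alpha$ for which $\hat e(n,\lceil\varepsilon n\rceil)=O(n^{-1/\alpha})$ for each fixed $\varepsilon\in(0,1)$. Put $\gamma_0:=\frac{2\alpha_0}{2+\alpha_0}$.

THEOREM 4. – *Assume* (C) *and $\inf_{f\in\mathcal F}F_f(0)>0$. If $\gamma>\gamma_0$, then $R_n(\gamma)\to1$ a.s. If $\gamma<\gamma_0$, then $R_n(\gamma)$ does not tend to 1 in probability.*

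*Remark.* – We do not treat the intermediate case, in which $\inf_fF_f(0)=0$ but (M) fails. We also do not decide the conjecture of [9, 11] about the classifiers that boosting produces on one particular problem. Theorems 2 and 3 justify the inference behind it when the bound holds on a convex class, or when an algorithm attains the rate for all labellings.

Theorem 3 rests on the following property of convex classes. The sets on which two nearby functions differ can be confined to one fixed set of comparable measure. This is in the spirit of Nikishin's theorem [13], and it is where $\gamma<1$ is used.

THEOREM 5. – *Let $\alpha<2$ and $x>0$. There is $M=M(x,\alpha)$ with the following property. Let $\mathcal G$ be a convex symmetric class with $w_j(\mathcal G)\le\Lambda j^{-1/\alpha}$ for all $j\ge1$, where $\Lambda>0$. Let $k\ge3$, $\varepsilon>0$ and $\tau:=x\Lambda k^{-1/\alpha}\varepsilon^{-1/2}$. Then for every finite nonempty $T\subset\mathcal G$ there are $f_*\in T$ and a set $U$ with $P(U)\le M\varepsilon$ such that*
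$$P\big(\{|f-f_*|>\tau\}\setminus U\big)\le\varepsilon$$
*for at least $4^{-k}|T|$ functions $f\in T$.*

## 3. Proofs of the main results

We drop $\gamma$ from the notation and put $s:=1/\alpha=1/\gamma-1/2$. Then $\varepsilon_n(\delta)=(n^s\delta)^{-\gamma}$, both margins lie in $[n^{-s},1]$, and
$$\varepsilon_n\big(x\varepsilon^{-1/2}k^{-s}\big)=\varepsilon\,\big(x(n\varepsilon/k)^s\big)^{-\gamma}.\tag{3.1}$$
The margins and the functionals $q_{P_n,\varepsilon}$ are continuous along pointwise convergent sequences. Therefore $R_n$ and $e_k(q_{P_n,\varepsilon})$ may be computed on $\mathcal F_0$, and they are measurable. Under (M) we discard a null set, so that $f_0\ge a$ everywhere. The letter $C$ denotes constants that may change from line to line.

By considering a maximal separated set, one sees that if $e_k(q_{P,\varepsilon})>d$, then $\mathcal F$ contains $2^k$ functions with
$$P\{|f-f'|>d/2\}>\varepsilon/2,\qquad f\ne f'.\tag{3.2}$$

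The first lemma combines the classical symmetrization for relative deviations (cf. Bartlett [2]) with Talagrand's control by two points.

LEMMA 1. – *Let $1\le k\le2n$, $d>\hat e(2n,k)$ and $\tau\in\mathbb R$. With probability at least $1-20\cdot2^{-k}$, for all $f\in\mathcal F_0$,*
$$\sqrt{F_f(\tau)}\le\sqrt{F_{n,f}(\tau+2d)}+9\sqrt{k/n},$$
*and the same holds with $F_f$ and $F_{n,f}$ interchanged.*

*Proof.* – Let $E\subset S^{2n}$ be the set of samples with $e_k(q_{P_{2n},k/2n})<d$, so that $P^{2n}(E)\ge1/2$. By Theorem 3.1.1 of [17], outside a set of probability $2^{-k}P^{2n}(E)^{-2}\le4\cdot2^{-k}$, there are $z,z'\in E$ such that $X_i\in\{z_i,z_i'\}$ for all but $k$ indices $i\le 2n$. Intersect the partitions associated with $z$ and $z'$. This gives at most $4^k$ cells, and two functions in a cell differ by more than $d$ at no more than $3k$ of the $2n$ points. Choose such a partition, and a representative of each cell, as functions of the unordered sample.

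Let $P_n'$ and $F_{n,f}'$ refer to the second half of the sample. For any fixed set $W$ we have $\mathbb E\big(\sqrt{P_n'(W)}-\sqrt{P(W)}\big)^2\le1/n$. By Chebyshev's inequality and the symmetry between the halves, each inequality of the lemma fails with at most twice the probability of the event
$$\exists f\in\mathcal F_0:\quad \sqrt{nF_{n,f}'(\tau)}>\sqrt{nF_{n,f}(\tau+2d)}+7\sqrt k.$$
Let $\bar f$ represent such an $f$, and put $V':=nF'_{n,\bar f}(\tau+d)$, $V:=nF_{n,\bar f}(\tau+d)$. Then $\sqrt{V'}-\sqrt V>(7-2\sqrt3)\sqrt k$, and so $V'-V>3\sqrt{k(V+V')}$. Under independent random swaps of $X_i$ and $X_{n+i}$, Hoeffding's inequality bounds the probability of this by $e^{-9k/2}$ for each $\bar f$. Since $4^ke^{-9k/2}\le2^{-k}$, the lemma follows. □

*Proof of Theorem* 1 (*sufficiency*). – Fix $b>1$ and $\omega>\limsup_kk^s\hat w_k$. Define $\theta$ by $10\sqrt\theta=1-b^{-\gamma/2}$, and put $\kappa:=3\omega\theta^{-1/\gamma}$. Consider the grid of points $\tau=n^{-s}b^j$, $j\ge0$. For a grid point $\tau\le1$, let $k:=\lceil\theta n\varepsilon_n(\tau)\rceil\in[\theta n^{\gamma/2},n]$. For large $n$,
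$$\hat e(2n,k)\le\omega\sqrt{2n}\,k^{-1/\gamma}<\kappa\tau/2.\tag{3.3}$$
By Lemma 1 and the Borel–Cantelli lemma, a.s. for all large $n$, all such $\tau$ and all $f\in\mathcal F_0$,
$$\sqrt{F_f(\tau)}\le\sqrt{F_{n,f}((1+\kappa)\tau)}+10\sqrt{\theta\varepsilon_n(\tau)},$$
together with the interchanged inequality.

If $\hat\delta_n(f)>b(1+\kappa)\tau$, then $F_{n,f}((1+\kappa)\tau)\le b^{-\gamma}\varepsilon_n(\tau)$. Hence $F_f(\tau)\le\varepsilon_n(\tau)$, and $\delta_n(f)\ge\tau$. Taking for $\tau$ the first grid point exceeding $\delta_n(f)$, we conclude that $\hat\delta_n(f)\le b^2(1+\kappa)\delta_n(f)$. (If this point exceeds 1, the conclusion is trivial.) By symmetry, $\limsup_nR_n\le b^2(1+\kappa)$ a.s. If $\hat w_k=o(k^{-s})$, let $\omega\downarrow0$ and then $b\downarrow1$. □

We turn to the converses. Rescaling converts a bound on $R_n$ into a comparison of the distribution functions.

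LEMMA 2. – *Assume* (C). *If $R_n<B$, then for all $f\in\mathcal F$ and $t>0$,*
$$F_f(t/B)\le B^\gamma\big[F_{n,f}(t)\vee\varepsilon_n(t)\big],$$
*and the same holds with $F_f$ and $F_{n,f}$ interchanged.*

*Proof.* – Choose $\lambda\in(0,1]$ with $\varepsilon_n(\lambda t)=F_{n,f}(t)\vee\varepsilon_n(t)$. Then $\hat\delta_n(\lambda f)\ge\lambda t$, so $\delta_n(\lambda f)>\lambda t/B$. Hence $F_f(t/B)\le\varepsilon_n(\lambda t/B)=B^\gamma\varepsilon_n(\lambda t)$. The other inequality is proved in the same way. □

We shall use the seminorms
$$\|g\|_\varepsilon:=\frac1\varepsilon\int_0^\varepsilon q_{P,v}(g)\,dv=\frac1\varepsilon\sup\{P(|g|\varphi):0\le\varphi\le1,\ P\varphi\le\varepsilon\}.$$
For $K\ge1$ they satisfy
$$q_{P,\varepsilon}(g)\le\|g\|_\varepsilon\le K^{-1}\|g\|_{\varepsilon/K}+q_{P,\varepsilon/K}(g).\tag{3.4}$$
Put $\bar w_k:=\sup_{\varepsilon>0}\sqrt\varepsilon\,e_k(\|\cdot\|_\varepsilon)$. Since $\|g\|_\varepsilon=P|g|/\varepsilon$ for $\varepsilon\ge1$, the supremum may be restricted to $\varepsilon\le1$. Clearly $w_k\le\bar w_k\le2$.

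As in Carl's inequality [4], we look for two distant functions that the data cannot distinguish. Counting all patterns of values on the sample would lose a factor $\log(1/\varepsilon)$. We avoid this by following the most popular value at each point, as in the halving algorithm [12].

LEMMA 3. – *Let $T$ consist of $2^k$ functions with $\|g\|_\varepsilon\le t$. With probability at least $1-6m\varepsilon/k$, there are distinct $g,g'\in T$ with $|g(X_i)-g'(X_i)|\le2t$ for all $i\le m$.*

*Proof.* – Put $z(v):=0$ for $|v|\le t$, and $z(v):=\operatorname{sign}(v)(\lceil|v|/t\rceil-1)$ otherwise. If $z(v)=z(v')$, then $|v-v'|\le2t$. For $g\in T$ we have $P\{|g|>t\}\le\varepsilon$, and therefore
$$P|z(g)|\le t^{-1}P\big(|g|I_{\{|g|>t\}}\big)\le\varepsilon.$$

An integer valued random variable $Z$ with $\mathbb E|Z|=\mu$ has an atom of mass at least $e^{-4\mu}$. Indeed, for $\mu\le1/2$ the atom at 0 has mass at least $1-\mu$. For $\mu>1/2$, the interval $[-2\mu,2\mu]$ carries half of the mass, so some atom has mass at least $1/(8\mu+2)$.

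Let $T_0:=T$, and let $T_i$ be a largest subset of $T_{i-1}$ on which $g\mapsto z(g(X_i))$ is constant. Then
$$\log\frac{|T_{i-1}|}{|T_i|}\le\frac4{|T_{i-1}|}\sum_{g\in T_{i-1}}|z(g(X_i))|.$$
As $X_i$ is independent of $T_{i-1}$, we get $\mathbb E\log(|T|/|T_m|)\le4m\varepsilon$. Markov's inequality gives $\mathbb P\{|T_m|=1\}\le4m\varepsilon/(k\log2)$. □

LEMMA 4. – *Assume* (C) *and* (M). *There are $K\ge1$ and $c_1>0$, depending only on $a$ and $\gamma$, with the following property. If $\limsup_kk^s\bar w_k>c>0$, then for infinitely many $k$ there are $\varepsilon\in(0,1]$, $t\ge c_1c\,\varepsilon^{-1/2}k^{-s}$ and a finite set $\mathcal H\subset\mathcal F$ such that*
$$\frac\varepsilon{2K}\le F_h(0)\le F_h(t)\le K\varepsilon,\qquad h\in\mathcal H,\tag{3.5}$$
$$\mathbb P\{\exists h\in\mathcal H: F_{m,h}(t)=0\}\ge1-6Km\varepsilon/k,\qquad m\ge1.\tag{3.6}$$

*Proof.* – Let $u_j:=3^{js}\bar w_{3^j}$. By monotonicity of $\bar w_k$, we have $\limsup_ju_j>3^{-s}c$. Hence $u_{j+1}>(3^{-s}c)\vee(u_j/2)$ for infinitely many $j$. For $k=3^j$ with such a $j$, choose $\rho$ with
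$$\bar w_{3k}>\rho>(9^{-s}ck^{-s})\vee(3^{-s}\bar w_k/2).$$
Then choose $\varepsilon\le1$ with $e_{3k}(\|\cdot\|_\varepsilon)>d:=\rho/\sqrt\varepsilon$. Note that $d<2$. Put
$$t:=ad/32,\qquad \sqrt K:=64\cdot3^s/a,\qquad c_1:=9^{-s}a/32.$$

Since $\bar w_k/\sqrt{K\varepsilon}<t$, we can split $\mathcal F$ into $4^k$ cells that have diameter at most $t$ in $\|\cdot\|_{K\varepsilon}$ and at most $Kt$ in $\|\cdot\|_{\varepsilon/K}$. Some cell contains a set $T$ of $2^k$ functions at mutual $\|\cdot\|_\varepsilon$-distances greater than $d/2$, since otherwise $e_{3k}(\|\cdot\|_\varepsilon)\le d$. By (3.4), the difference $g$ of any two of them satisfies
$$P\{|g|>d/4\}>\varepsilon/K,\qquad P\{|g|>t\}\le K\varepsilon.$$

Order each pair so that $P\{g<-d/4\}\ge\varepsilon/(2K)$, and let $\mathcal H$ consist of the functions $h:=\frac14(\frac d4f_0+g)$. They belong to $\mathcal F$ by (C). We have $h<0$ where $g<-d/4$, and $h\ge(8t-2t)/4>t$ where $|g|\le2t$. This gives (3.5). For (3.6), subtract one element of $T$ from all of them and apply Lemma 3 with $K\varepsilon$ in place of $\varepsilon$. □

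*Proof of Theorem* 2. – Let $0<c<\limsup_kk^s\bar w_k$. Take a large $k$ from Lemma 4, and let $m:=\lfloor pk/(12K\varepsilon)\rfloor$. The event in (3.6) has probability at least $1-p/2$, so it meets the event on which (2.1) holds with $n=m$. By (3.5) and (3.1),
$$\frac\varepsilon{2K}\le A\varepsilon_m(t)\le A\varepsilon\Big(c_1c\Big(\frac p{24K}\Big)^s\Big)^{-\gamma}.$$
This bounds $c$ in terms of $A,p,a,\gamma$. □

*Proof of Theorem* 1 (*necessity*). – (i) Choose $B$ with $\mathbb P\{R_n<B\}\ge1/2$ for all $n$. By Lemma 2 and Theorem 2, $w_k=O(k^{-s})$.

Suppose that $R_n<B$. For $g\in2\mathcal F$ and $0<\tau\le2$, apply Lemma 2 to $\frac14(\tau f_0\pm g)$ with $t=a\tau/8$. This gives
$$P_n\{|g|>\tau\}\le2B^\gamma\big[P\{|g|\ge a\tau/2\}\vee\varepsilon_n(a\tau/8)\big],$$
which is trivially true for $\tau>2$ as well. Let $\varepsilon\ge k/n$ and $\tau:=C\varepsilon^{-1/2}k^{-s}$, with $C$ large. By (3.1), $\varepsilon_n(a\tau/8)\le\varepsilon/(2B^\gamma)$. By the bound on $w_k$, there are $2^k$ cells within which all differences $g$ satisfy $P\{|g|\ge a\tau/2\}\le\varepsilon/(2B^\gamma)$. Therefore, on the event $\{R_n<B\}$,
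$$e_k(q_{P_n,\varepsilon})\le C\varepsilon^{-1/2}k^{-s}\qquad\text{for all }k\ge1,\ \varepsilon\ge k/n.\tag{3.7}$$
In particular, $\hat w_k=O(k^{-s})$.

(ii) Suppose that $R_n\to1$ in probability. We first show that $\bar w_k=o(k^{-s})$. If not, Lemma 4 applies with some $c>0$. Put $m:=\lfloor k/(12K\varepsilon)\rfloor$ and $n:=\ell m$. By (3.1), we can fix an integer $\ell\ge2$, independent of $k$, so that $\varepsilon_n(t/2)\le\varepsilon/(4K)$. Fix also an integer $J$, and let $t_j:=2^{-j/J}t$ for $0\le j\le J$.

With probability at least $1/2$, the first $m$ observations determine an $h\in\mathcal H$ with $F_{m,h}(t)=0$. Given these observations, $nF_{n,h}(t_j)$ is binomial with mean $(1-1/\ell)nF_h(t_j)$, and this mean tends to infinity with $k$. So, for large $k$, with positive probability,
$$R_n<2^{1/J}\qquad\text{and}\qquad F_{n,h}(t_j)\vee\varepsilon_n(t_j)\le\Big(1-\frac1{2\ell}\Big)F_h(t_j),\quad 0\le j\le J.$$
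Lemma 2 then gives $F_h(t_{j+1})\le2^{\gamma/J}(1-\frac1{2\ell})F_h(t_j)$. Multiplying these inequalities and using (3.5), we obtain $1/(2K)\le2^\gamma K(1-\frac1{2\ell})^J$. This is false for large $J$.

It remains to pass from $w_k$ to $\hat w_k$. Fix $\eta\in(0,1)$. Choose an integer $L\ge16$ and then $\kappa\in(0,\eta/(100L)]$ so that
$$(100^{1/\gamma}L^{-s}+\kappa)\cdot2/\eta\le a/2.\tag{3.8}$$
Let $k$ be large, $n\ge k$, $\varepsilon:=k/n$ and $t:=\varepsilon^{-1/2}k^{-s}$. Since $w_k=o(k^{-s})$, there are $2^k$ cells within which all differences satisfy $P\{|g|>\kappa t\}\le\kappa\varepsilon$.

Suppose that $\hat e(n,k)>\eta t$. Then $t<2/\eta$. Also, with probability at least $1/2$, one of these differences, formed from $\mathcal F_0$, satisfies $P_n\{|g|>\eta t\}>\varepsilon$. Split $Ln$ observations into $L$ blocks of size $n$. Let $g_l$ be such a difference for block $l$, chosen as a function of that block, and let $g_l:=0$ if there is none. Put $G:=L^{-1}\sum_lg_l\in2\mathcal F$. Then $P\{|G|>\kappa t\}\le\varepsilon/100$.

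With probability at least $3/4$, at least $L/4$ of the $g_l$ are nonzero. Call an observation spoiled if $|g_j|>\kappa t$ at it for some block $j$ other than its own. The expected number of spoiled observations is at most $L^2n\kappa\varepsilon$. So, with probability at least $3/4$, there are at most $Ln\varepsilon/8$ of them. Consequently, with probability at least $1/2$,
$$P_{Ln}\{|G|>\eta t/(2L)\}\ge\varepsilon/8.\tag{3.9}$$

Let $u:=100^{1/\gamma}L^{-s}t$, so that $\varepsilon_{Ln}(u)=\varepsilon/100$. Since $f_0$ is constant, (3.8) shows that $h_\pm:=u+\kappa t\pm G/4$ belong to $\mathcal F$. We have $F_{h_\pm}(u)\le\varepsilon/100$, so $\delta_{Ln}(h_\pm)\ge u$.

Choose $B\in(1,2]$, independent of $n$ and $k$, with $u/B\ge u-\eta t/(16L)$. On the event (3.9), one of the functions $h=h_\pm$ satisfies $F_{Ln,h}(u/B)\ge\varepsilon/16>\varepsilon_{Ln}(u/B)$. Thus $R_{Ln}\ge B$ with probability at least $1/2$, which is impossible for large $k$. We conclude that $\hat w_k\le\eta k^{-s}$ for all large $k$. □

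*Proof of Theorem* 3. – *Sufficiency.* We use the covering method of [3]. Suppose that $w_k<\Lambda k^{-s}$ for all $k$. For $k\le n$, split $\mathcal F$ into $2^k$ cells of $q_{P,k/n}$-diameter at most $d_k:=\Lambda\sqrt n\,k^{-1/\gamma}$. Let $\mathcal C_k$ consist of the signs of one function from each cell. For every $f\in\mathcal F$, some member of $\mathcal C_k$ has error at most $P\{yf\le d_k\}+k/n$.

By Bernstein's inequality and a union bound, the following holds with probability at least $1/2$. For all $k$ and all members of $\mathcal C_k$, each of the true and training errors is at most twice the other plus $Ck/n$. Let $\hat y_n$ minimize the training error plus $k/n$ over $k\le n$ and $\mathcal C_k$. Its error is then at most $C\inf_{f,k}[P\{yf\le d_k\}+k/n]$. Given $\delta\le1$, the choice $k=\lceil\Lambda^\gamma n\varepsilon_n(\delta)\rceil$ makes $d_k\le\delta$ and yields (2.2). The cases $k>n$ and $\delta>1$ are trivial.

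*Necessity.* We may assume that $A\ge1$. Replacing each $f$ by $af/f_0$ preserves (2.2) and changes $w_k$ by a factor of at most $1/a$. So we may also assume that $\mathcal F$ contains the constant $a$.

Let $\mathcal G$ be the intersection of $\mathcal F$ with the span of finitely many of its elements. Then $\Lambda:=\sup_kk^sw_k(\mathcal G)$ is finite. It is enough to bound $\Lambda$ independently of $\mathcal G$, because (3.2) gives $w_k(\mathcal F)\le2\sqrt2\sup_{\mathcal G}w_{k-1}(\mathcal G)$. Fix the constants
$$c:=\frac{8^{-s}}4,\quad J:=\Big\lceil\frac{20}c\Big\rceil,\quad \eta:=\frac1{32JA},\quad M:=M\Big(\frac{c\sqrt\eta}4,\alpha\Big),\quad N:=\Big\lceil\frac{M+1}\eta\Big\rceil,\quad \kappa:=\frac{4^{-J}}{8JM},$$
where $M(\cdot,\cdot)$ comes from Theorem 5. We suppose that $\Lambda$ is large and derive a contradiction.

*Step* 1: *separated functions on a fixed set.* Choose $j$ with $w_j(\mathcal G)>\Lambda j^{-s}/2$, and put $k:=\lfloor j/4\rfloor$. Since $w_j\le2$, the number $k$ is large when $\Lambda$ is. For some $\varepsilon\in(0,1)$, the class $\mathcal G$ has
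$$e_{4k}(q_{P,\varepsilon})>2cD,\qquad D:=\Lambda k^{-s}\varepsilon^{-1/2}.$$
In particular $cD<1$. Put $\rho:=cD/4$.

By (3.2), there are $2^{4k}$ functions in $\mathcal G$ with pairwise $P\{|f-f'|>4\rho\}>\varepsilon/2$. Since $e_k(q_{P,\varepsilon/16})\le4D$, some $2^{3k}$ of them have pairwise $P\{|f-f'|>5D\}\le\varepsilon/16$. Apply Theorem 5 to these, with $\eta\varepsilon$ in place of $\varepsilon$. We obtain a set $U$ with $P(U)\le M\varepsilon$, and a set $T$ of $2^k$ functions $g=f-f_*$, such that for $g\neq g'$ in $T$
$$P(\{|g|>\rho\}\setminus U)\le\eta\varepsilon,\qquad P\{|g|>5D\}\le\frac\varepsilon{16},\qquad P\{|g-g'|>4\rho\}>\frac\varepsilon2.\tag{3.10}$$

*Step* 2: *labellings.* For $1\le i\le J$, let $I_i:=(i\rho,(i+1)\rho)$ and $I_{-i}:=-I_i$. Fix $g\in T$ and one of these $2J$ intervals. We have $P\{g\in I_i\}\le(M+1)\varepsilon$. Dividing $I_i$ into $N$ equal parts, we find $u\in I_i$ with $P\{|g-u|\le\rho/(3N)\}\le\eta\varepsilon$. Define
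$$y_{g,i}:=\operatorname{sign}(g-u)\ \text{ on }U,\qquad y_{g,i}:=-\operatorname{sign}(i)\ \text{ off }U,$$
with $\operatorname{sign}(0):=1$. Let $\lambda:=a/(J+1)$ and $\delta:=\lambda\rho/(3N)$. The function $f:=\lambda(g-u)$ belongs to $\mathcal F$, and $P\{y_{g,i}f\le\delta\}\le2\eta\varepsilon$.

Put $n:=\lfloor\kappa k/\varepsilon\rfloor$. By (3.1), $\varepsilon_n(\delta)\le2\eta\varepsilon$ when $\Lambda$ is large. So the rule learns $y_{g,i}$ with error at most $2A\eta\varepsilon$, with probability at least $1/2$.

*Step* 3: *counting.* Draw $2J$ independent samples of size $n$, one for each $i$. Call $g$ successful if, for every $i$, the rule attains this error on the $i$th sample labelled by $y_{g,i}$. Each $g$ is successful with probability at least $4^{-J}$. The total number $V$ of observations in $U$ satisfies $\mathbb P\{V>k/2\}\le4JM\kappa=4^{-J}/2$. Hence some realization has $V\le k/2$ and at least $4^{-J}2^{k-1}$ successful functions.

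The labels off $U$ do not depend on $g$, so there are at most $2^{k/2}$ patterns of labels. For large $k$, two distinct successful functions $g,g'$ therefore produce the same data. It follows that $P\{y_{g,i}\ne y_{g',i}\}\le4A\eta\varepsilon$ for all $i$. Summing over $i$,
$$P\{\exists i: y_{g,i}\ne y_{g',i}\}\le8JA\eta\varepsilon=\varepsilon/4.$$

On the other hand, consider the points of $U$ at which $|g-g'|>4\rho$ and $|g|\vee|g'|\le5D$. By (3.10), they have measure at least $(\frac12-\frac18-2\eta)\varepsilon>\varepsilon/4$. At each such point some interval $I_i$ lies between $g$ and $g'$, and then $y_{g,i}\ne y_{g',i}$. This is the required contradiction. □

*Proof of Corollary* 1. – Let $J$ be the least integer with $2^{-J}\le u^2$, and let $k:=\lceil(\sqrt J/u)^\alpha\rceil$. If $|g|\le2$, then
$$Qg^2=\int_0^1q_{Q,v}(g)^2\,dv\le4u^2+\sum_{j=1}^J2^{-j}q_{Q,2^{-j}}(g)^2.$$
For $Q=P$, intersect $J$ partitions, one for each $\varepsilon=2^{-j}$. This gives $2^{kJ}$ cells of squared $L_2$-diameter at most $4u^2+CJk^{-2s}\le Cu^2$, which proves (2.3).

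Under the conditions of Theorem 1(i), we have seen that $w_k=O(k^{-s})$, and that a.s. $R_n<B$ for all large $n$, with a nonrandom $B$. So (3.7) is available. If $n\ge k2^J$, the argument above applies to $Q=P_n$.

Otherwise, use only those $j$ with $2^{-j}\ge k/n$. In each resulting cell, the difference between a function and a fixed representative has $L_2(P_n)$-norm at most $Cu$ once its $(2k)\wedge n$ largest absolute values are removed. Record the positions of these entries, and the entries themselves to within $u$. As $n<k2^J$, there are at most $(e2^J)^{2k}(5/u)^{2k}\le e^{CkJ}$ possible records. This proves (2.3) for $P_n$. □

*Proof of Corollary* 2. – If $\alpha>\alpha_*$, then $\hat w_k=o(k^{-s})$, and Theorem 1 applies. Conversely, suppose that $\limsup_nR_n<\infty$ with positive probability. By the Hewitt–Savage law this holds a.s., and Corollary 1 gives $\alpha_*\le\alpha$. □

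*Proof of Theorem* 4. – Let $\gamma>\gamma_0$. The assumption on $F_f(0)$ gives $\delta_n(f)\le Cn^{-s}$ for all $f$. Repeat the sufficiency proof of Theorem 1 with $\kappa:=b-1$. Only a bounded number of grid points $n^{-s}b^j$ is needed to bound $\hat\delta_n/\delta_n$. This also gives $\hat\delta_n(f)\le Cn^{-s}$, so the same is true for $\delta_n/\hat\delta_n$. At each of these points $k=\lceil\theta b^{-j\gamma}n\rceil$, so $\hat e(2n,k)=o(n^{-s})$, which replaces (3.3). Thus $\limsup_nR_n\le b^3$ a.s. for every $b>1$.

Now suppose that $R_n\to1$ in probability. Let $(Q,Q')$ be either $(P,P_n)$ or $(P_n,P)$. For every $\varepsilon\in(0,1)$ there are $\eta>0$ and $B\in(1,2]$ such that, on $\{R_n<B\}$, for all $g\in\mathcal F$,
$$Q\{|g|>n^{-s}\}\le\eta\ \Longrightarrow\ Q'\{|g|>2n^{-s}\}\le\varepsilon.\tag{3.11}$$
Indeed, Lemma 2 with $t=2n^{-s}$ gives $1-\eta\le B^\gamma[Q'\{\pm g\le t\}\vee2^{-\gamma}]$, and it suffices to take $\eta$ and $B-1$ small.

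Split $\mathcal F$ into $\lceil n^s\rceil^n$ cells within which functions differ by at most $2n^{-s}$ on the sample. Apply (3.11) with $Q=P_n$ to the halves of these differences. This shows that $e_k(q_{P,\eta})=O((\log k/k)^s)$ for every fixed $\eta>0$.

Next fix $\varepsilon$, take the corresponding $\eta$, and let $k=\lceil\varepsilon n\rceil$. There are $2^k$ cells of $q_{P,\eta}$-diameter at most $d:=C(\log n/n)^s$. Apply (3.11) with $Q=P$ to the functions $n^{-s}(f-f')/d$, which lie in $\mathcal F$ for large $n$. We get $\hat e(n,k)\le2d$. Hence $\alpha_0\le\alpha$. □

*Proof of Theorem* 5. – For an integer $L$, put
$$K:=(4L/x)^2,\qquad r:=\lceil\log_2(8K)\rceil,\qquad b:=\lfloor L/(4r)\rfloor.$$
Since $s>1/2$, we can fix $L$ so large that $K\ge1$, $b\ge1$ and
$$4\sqrt{8rL}\;b^{-s}<x.\tag{3.12}$$
Let $M:=(r+1)LK$.

We have $e_k(q_{P,K\varepsilon})\le\tau/(4L)$. So there are $f_*\in T$ and a set $T'$ of at least $2^{-k}|T|$ differences $g=f-f_*$, $f\in T$, with $P\{|g|>\tau/(2L)\}\le K\varepsilon$. Write $W_g:=\{|g|>\tau\}$. Suppose that the conclusion fails. Then, for every $U$ with $P(U)\le M\varepsilon$,
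$$\#\{g\in T': P(W_g\setminus U)\le\varepsilon\}<2^{-k}|T'|.\tag{3.13}$$

Consider the signed sums $G=\sum_{l\le L}\pm g_l$ with $g_l\in T'$. They lie in $2L\mathcal G$. Let $\varepsilon':=L\varepsilon/(8r)$. By (3.12), $2L\Lambda(bk)^{-s}/\sqrt{\varepsilon'}<\tau/2$. Hence the signed sums can be split into $2^{bk}$ cells of $q_{P,\varepsilon'}$-diameter at most $\tau/2$.

Pick a sum $\bar G$ in each cell. The set $\{|\bar G|>\tau/2\}$ has measure at most $LK\varepsilon$. For each $G$ in the same cell, it contains $\{|G|>\tau\}$ up to a set of measure $\varepsilon'$. Let $\mathcal U$ be the family of all unions of $r$ sets of the form $\{|\bar G|>\tau/2\}$. Then $|\mathcal U|\le2^{rbk}\le2^{kL/4}$.

Fix $g_1,\dots,g_L\in T'$. At any point of $\bigcup_lW_{g_l}$, a sum with random signs exceeds $\tau$ in absolute value with probability at least $1/2$. So there are $r$ signed sums whose sets $\{|G|>\tau\}$ cover $\bigcup_lW_{g_l}$ up to measure $2^{-r}LK\varepsilon\le L\varepsilon/8$. Consequently, some $U\in\mathcal U$ satisfies
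$$P\Big(\bigcup_lW_{g_l}\setminus U\Big)\le L\varepsilon/8+r\varepsilon'=L\varepsilon/4.$$
For this $U$, at least $3L/4$ indices $l$ satisfy
$$P\big(W_{g_l}\setminus(U\cup W_{g_1}\cup\dots\cup W_{g_{l-1}})\big)\le\varepsilon.\tag{3.14}$$

Now draw $g_1,\dots,g_L$ independently and uniformly from $T'$. For a fixed $U\in\mathcal U$, the set removed in (3.14) has measure at most $M\varepsilon$. By (3.13), the conditional probability of (3.14) given $g_1,\dots,g_{l-1}$ is less than $2^{-k}$. A union bound over $U$ and over the sets of indices gives
$$1\le2^{kL/4}\cdot2^L\cdot2^{-3kL/4},$$
which is false for $k\ge3$. □

## 4. Applications to learning problems and examples

In binary classification, $S$ is replaced by $S\times\{-1,1\}$ and $f$ by $(x,y)\mapsto yf(x)$. Condition (M) then says that some classifier separates the data with a positive margin. Since $|yf-yf'|=|f-f'|$, the numbers $w_k$ and $\hat w_k$ depend only on the law of the instance.

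COROLLARY 3. – *Let $\mathcal F$ be a convex symmetric class of classifiers, and fix the law $\Pi$ of the instance. Suppose that $R_n(\gamma)$ is bounded in probability for one labelling that $\mathcal F$ separates with a positive margin. Then $R_n(\gamma)$ is a.s. bounded for every conditional law of the label. If $\gamma<1$, then $\mathcal F$ is also a $\Pi$-Donsker class.*

*Proof.* – The first claim follows from Theorem 1(i). For the second, Corollary 1 shows that $\mathcal F$ is totally bounded in $L_2(\Pi)$, and that $\int_0^rH^{1/2}(P_n;u)\,du\to0$ in probability as $n\to\infty$ and then $r\to0$. For a uniformly bounded class, these two properties imply the central limit theorem ([14], Chapter VII). □

For kernel machines, the critical exponent can be read from the spectrum.

COROLLARY 4. – *Let $\mathcal F$ be the unit ball of a separable reproducing kernel Hilbert space that contains the constants, with a measurable kernel bounded by 1. Suppose that the eigenvalues of the kernel in $L_2(P)$ satisfy $\lambda_j\asymp j^{-\beta}$, $\beta>1$. Then each of the following holds if and only if $\gamma\ge\frac2{1+\beta}$: $R_n(\gamma)$ is bounded in probability; the hypothesis of Theorem* 2 *is satisfied; some learning rules satisfy* (2.2).

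*Proof.* – In $L_2(P)$, the class is an ellipsoid with semiaxes $\sqrt{\lambda_j}$, so $H(P;u)\asymp u^{-2/\beta}$. Necessity follows from Theorems 1–3 and Corollary 1. By Corollary 7.31 of [16], the bound $O(k^{-\beta/2})$ on the $L_2(P)$-entropy numbers of such a ball also holds for its expected $L_2(P_n)$-entropy numbers, uniformly in $n$. Thus $w_k$ and $\hat w_k$ are both $O(k^{-\beta/2})$. Sufficiency now follows from Theorem 1, Lemma 2 and Theorem 3. □

The next example shows that Corollary 1 is sharp. It also shows that (1.2) itself is not necessary, so the weak entropy numbers cannot be replaced by the usual ones.

Let $\mathcal B$ be the unit ball of the Hölder space of smoothness $s=1/\alpha$ on $[0,1]$. Its entropy numbers in the uniform norm are $O((k+1)^{-s})$ [8]. Let $S:=\{1,2,\dots\}\times[0,1]$, and let $P$ spread mass $2^{-j}$ uniformly over $\{j\}\times[0,1]$. Put
$$\mathcal F:=\{f:\ |f|\le1,\ f(j,\cdot)\in2^{j/2}\mathcal B\ \text{ for all }j\}.\tag{4.1}$$
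This class satisfies (C) and contains the constant 1.

PROPOSITION 1. – *For the class* (4.1), *$R_n(\gamma)$ is a.s. bounded, while $H(P;u)\ge cu^{-\alpha}\log^{1+\alpha/2}(1/u)$ for some $c>0$ and all small $u$.*

*Proof.* – Given $k\le n$, let $J$ be the least integer with $2^{-J}\le k/(2n)$. With probability at least $1/2$, at most $k$ observations have $j>J$. For $j\le J$, put $k_j:=\lfloor c'k2^{-(J-j)/(2s)}\rfloor$, where $c':=1-2^{-1/(2s)}$. Then $\sum_jk_j\le k$. We can split $2^{j/2}\mathcal B$ into $2^{k_j}$ cells of uniform diameter at most
$$C2^{j/2}(k_j+1)^{-s}\le C2^{J/2}k^{-s}\le C\sqrt{n/k}\;k^{-s}.$$
Hence $\hat w_k=O(k^{-s})$, and Theorem 1 applies.

For the lower bound, fix a small nonzero smooth function $\phi$ supported in $(0,1)$. Given a large integer $m$, let $J:=\lfloor2s\log_2m\rfloor$. For every choice of signs, $\mathcal F$ contains the function
$$f(j,x)=I_{\{j\le J\}}\,2^{j/2}m^{-s}\sum_{i=0}^{m-1}\sigma_{j,i}\,\phi(mx-i).$$
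By the Varshamov–Gilbert bound, at least $e^{mJ/8}$ of these functions are at mutual $L_2(P)$-distances of order $m^{-s}\sqrt J$. Take $u$ to be a small multiple of this quantity. □

Noise can lower the critical exponent. Replace $2^{j/2}$ in (4.1) by $2^{2^j}$. The same bumps show that $H(P;u)$ now grows faster than any power of $1/u$. So, when all labels equal 1, the ratio of the margins is unbounded for every exponent. Yet $\alpha_0\le1/s$, because only finitely many $j$ matter for a fixed $\varepsilon$. If each label is flipped with probability $1/10$, Theorem 4 shows that the ratio tends to 1 for every exponent above $\frac2{1+2s}$.

The two sequences $w_k$ and $\hat w_k$ are both needed, since the generalization bound can hold while the ratio of the margins is unbounded.

PROPOSITION 2. – *There are $P$ and a class $\mathcal F$ satisfying* (C) *and* (M) *with the following properties. For each $\gamma\in(2/3,1]$, a.s. for all large $n$,*
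$$F_f(0)\le4\big[F_{n,f}(\delta)\vee\varepsilon_{n,\gamma}(\delta)\big],\qquad f\in\mathcal F,\ \delta>0.$$
*However, $R_n(\gamma)$ is not bounded in probability for any $\gamma\in(0,2)$.*

*Proof.* – Let $S$ consist of a point $x_0$ of mass $1/2$ and of disjoint blocks $S_j$, $j\ge1$. The block $S_j$ has $M_j:=2^{j^3}$ equally likely points and total mass $2^{-j-1}$. Let $\mathcal F$ consist of the functions $f=(c+g)/2$, where
$$|c|\le1,\qquad|g|\le1,\qquad g(x_0)=0,\qquad\sum_{x\in S_j}|g(x)|\le m_j:=2^{j^2}\ \text{ for all }j.$$

By Chernoff's bound, a.s. for all large $n$, every point of mass at least $(\log n)^2/n$ has empirical mass at least half of its true mass. If $c\le2\delta$, then $F_{n,f}(\delta)\ge1/4$ and there is nothing to prove. Otherwise, $\{f\le0\}$ has at most $m_j/\delta$ points in $S_j$. Blocks whose points have mass below $(\log n)^2/n$ satisfy $m_j/M_j\le n^{-1+o(1)}\le n^{-s}$, since $s<1$. Together they contribute at most $1\wedge(n^s\delta)^{-1}\le\varepsilon_{n,\gamma}(\delta)$ to $F_f(0)$. The remaining points contribute at most $2F_{n,f}(0)$. This proves the inequality.

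Now take $n=m_j$ with $j$ large. Let $f$ vanish at the observations lying in $S_j$ and equal $1/2$ elsewhere. Then $f\in\mathcal F$, and $F_f(\delta)\le n/M_j\le1/n$ for $\delta<1/2$. So $\delta_n(\gamma;f)\ge1/2$. With probability tending to 1, $F_{n,f}(0)\ge2^{-j-2}$, and then $\hat\delta_n(\gamma;f)\le2^{(j+2)/\gamma}n^{-s}\to0$. □

Finally, neither (C) nor (M) can be omitted from Theorem 1(i). Let $P$ be uniform on $[0,1]$. The functions $\lambda g$, with $|\lambda|\le1$ and $g$ continuous, $1/2\le g\le1$, form a class that satisfies (M) and has $R_n(\gamma)\le2$. The continuous functions that are bounded by 1 and vanish on $[0,1/2]$ form a class that satisfies (C) and has $\limsup_nR_n(\gamma)\le2^{1/\gamma}$ a.s. Neither class is totally bounded in measure.
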